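\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Lor}{\mathfrak{L}}
\newcommand{\Wone}{\mathrm{W}_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\title{Lorenz curves and convergence in the Wasserstein $\Wone$ metric:\\ a short proof from grouped data}
\author{Claude}
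\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the probability distributions $\mu$ on $\R_+$ with finite, nonzero mean $m_\mu$, equipped with the Wasserstein metric $\Wone$. Melot \cite{Mel24} proved that the Lorenz function $L_\mu$ and the mean are coordinates on this space: $\mu\mapsto(L_\mu,m_\mu)$ is a homeomorphism, for uniform as well as for pointwise convergence of Lorenz functions. He deduced that the Gini and Hoover coefficients are $\Wone$-continuous. We give a simpler, self-contained proof under the same hypotheses.

The first part (sections~\ref{sec:lorenz}--\ref{sec:gh}) contains brief proofs of the classical facts involved: the description of the set of Lorenz functions (proposition~\ref{prop:onto}) and the expression of both coefficients through $L_\mu$ (proposition~\ref{prop:gh}).

The second part (section~\ref{sec:cv}) rests on one inequality (lemma~\ref{lem:groups}). Cut two populations into $N$ equal groups, from the poorest to the richest. Their $\Wone$ distance is the $\ell^1$ distance between the two lists of group totals, up to twice the smaller of the two top totals. The homeomorphism (theorem~\ref{thm:main}) follows for both topologies at once, without convergence of derivatives, weak convergence, or the lemmas of Dini and Scheff\'e.
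\end{abstract}

\paragraph{Introduction.}
If two populations have nearly the same mean income and nearly the same Lorenz curve, are their distributions of income close? The main theorem of \cite{Mel24} answers this question: convergence of means and Lorenz curves is exactly $\Wone$ convergence. It appears there as proposition~5.2 for sequences, and as theorem~5.6, supplemented by proposition~5.8, for topologies.

The difficult direction goes from Lorenz curves to distributions. The usual argument differentiates the curves, proves that the derivatives converge almost everywhere, and then upgrades this to convergence in $\mathrm L^1$. We replace these steps with one observation: \emph{everyone in a given decile is at least as rich as the average member of the decile below}. With $N$ groups instead of ten, this bounds $\Wone$ in terms of the means and of finitely many values of the Lorenz functions. Earlier proofs, and the ideas we borrow from them, are discussed in appendix~\ref{app:history}.

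We keep the notations of \cite{Mel24} but use none of its results. Let $\M$ be the set of Borel probability measures $\mu$ on $\R_+$ whose mean $m_\mu$ lies in $\R_+^*=(0,\infty)$. Atoms are allowed. The cumulative distribution function of $\mu$ is $F_\mu$, and its quantile function is
\[ Q_\mu(p):=\min\{x\ge0 : F_\mu(x)\ge p\},\qquad p\in[0,1). \]
This function is nonnegative and nondecreasing, and $Q_\mu(p)\le x\iff p\le F_\mu(x)$. Hence $Q_\mu$ has distribution $\mu$ under the Lebesgue measure on $[0,1)$. It follows that $\int_0^1Q_\mu=m_\mu$, and that
\[ \Wone(\mu,\nu):=\int_0^1|Q_\mu(t)-Q_\nu(t)|\dd t \]
is a metric on $\M$.

\part{Lorenz curve, Gini index and Hoover index of one distribution}

\section{The set of Lorenz functions}\label{sec:lorenz}

We use Gastwirth's definition \cite{Gas71}.

\begin{definition}
The \emph{Lorenz function} of $\mu\in\M$ is
\[ L_\mu(p):=\frac1{m_\mu}\int_0^pQ_\mu(t)\dd t,\qquad p\in[0,1]. \]
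We write $\Lor$ for the set of continuous convex functions $\ell:[0,1]\to[0,1]$ with $\ell(0)=0$ and $\ell(1)=1$.
\end{definition}

As $Q_\mu$ is nonnegative, nondecreasing and integrable, $L_\mu\in\Lor$. The converse is known \cite[theorem~4]{GB17}, \cite[proposition~2.4]{Mel24}. We use the same construction and check it with Riemann sums.

\begin{proposition}\label{prop:onto}
For all $\ell\in\Lor$ and $m>0$, some $\mu\in\M$ satisfies $L_\mu=\ell$ and $m_\mu=m$.
\end{proposition}

\begin{proof}
Let $q(0):=0$ and $q(t):=\sup_{0\le s<t}\frac{\ell(t)-\ell(s)}{t-s}$ for $0<t<1$. Since $\ell$ is convex and nonnegative, $q$ is finite and
\[ (t-s)\,q(s)\le\ell(t)-\ell(s)\le(t-s)\,q(t)\qquad(0\le s<t<1). \]
So $q$ is nondecreasing, and $\int_s^tq$ lies between the same bounds. For $p<1$, summing over $N$ equal subintervals of $[0,p]$ gives $|\ell(p)-\int_0^pq|\le p\,q(p)/N$. As $N$ is arbitrary, $\ell(p)=\int_0^pq$. Letting $p\uparrow1$ extends this to $p=1$.

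Let $\mu$ be the distribution of $f:=mq$ under the Lebesgue measure on $[0,1)$; its mean is $m$. We have $f\le f(p)$ on $[0,p]$, so $F_\mu(f(p))\ge p$, that is, $Q_\mu(p)\le f(p)$. Both $Q_\mu$ and $f$ have integral $m$. Hence they agree almost everywhere, and $L_\mu=\ell$.
\end{proof}

\section{Gini and Hoover indicators read on the Lorenz curve}\label{sec:gh}

This section serves only for corollary~\ref{cor:gh}. Its formulas are classical (see \cite[chapter~2]{YS13} for the Gini index); in the present generality they are theorems~3.3 and~3.10 of \cite{Mel24}. When the computation is done on quantiles, atoms play no role.

\begin{definition}
Let $\mu\in\M$, and let $X,X'$ be independent with distribution $\mu$. The \emph{Gini} and \emph{Hoover coefficients} of $\mu$ are
\[ G(\mu):=\frac{\Exp|X-X'|}{2m_\mu},\qquad H(\mu):=\frac{\Exp|X-m_\mu|}{2m_\mu}. \]
\end{definition}

\begin{proposition}\label{prop:gh}
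For every $\mu\in\M$,
\[ G(\mu)=1-2\int_0^1L_\mu(p)\dd p,\qquad H(\mu)=\max_{p\in[0,1]}\bigl(p-L_\mu(p)\bigr). \]
\end{proposition}

\begin{proof}
We drop the index $\mu$. The function $Q$ is nondecreasing and has distribution $\mu$, so by Fubini's theorem
\[ G=\frac1m\iint_{0\le s<t<1}\bigl(Q(t)-Q(s)\bigr)\dd s\dd t=\int_0^1\bigl(1-L(s)\bigr)\dd s-\int_0^1L(t)\dd t. \]
Next, $g:=1-Q/m$ has integral $0$, so for every $p$
\[ H=\frac12\int_0^1|g|=\int_0^1\max(g,0)\ge\int_0^pg=p-L(p). \]
Equality holds at $p=F(m)$, because $g(t)\ge0\iff t\le F(m)$.
\end{proof}

\part{Convergence of Lorenz curve, Gini index and Hoover index}

\section{The Lorenz curve and the mean determine the $\Wone$ topology}\label{sec:cv}

We prove one inequality in each direction, and then deduce the theorem.

\subsection{From $\Wone$ to Lorenz curves}

\begin{lemma}\label{lem:easy}
For all $\mu,\nu\in\M$,
\[ |m_\mu-m_\nu|\le\Wone(\mu,\nu)\qquad\text{and}\qquad\|L_\mu-L_\nu\|_\infty\le\Wone(\mu,\nu)/m_\mu. \]
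\end{lemma}

\begin{proof}
We have $m_\mu-m_\nu=\int_0^1(Q_\mu-Q_\nu)$ and
\[ m_\mu\bigl(L_\mu(p)-L_\nu(p)\bigr)=\int_0^1\bigl(\1_{t\le p}-L_\nu(p)\bigr)\bigl(Q_\mu(t)-Q_\nu(t)\bigr)\dd t, \]
where the first factor under the integral lies in $[-1,1]$.
\end{proof}

\subsection{From Lorenz curves to $\Wone$: grouped data}

Given $N\ge1$, cut $[0,1)$ into the intervals $I_k:=[\frac{k-1}N,\frac kN)$, $1\le k\le N$. The \emph{group totals} of $\mu\in\M$ are the numbers
\begin{equation}\label{eq:totals}
a_k:=\int_{I_k}Q_\mu=m_\mu\Bigl(L_\mu\bigl(\tfrac kN\bigr)-L_\mu\bigl(\tfrac{k-1}N\bigr)\Bigr).
\end{equation}

\begin{lemma}\label{lem:groups}
Let $\mu,\nu\in\M$ have group totals $a_1,\dots,a_N$ and $b_1,\dots,b_N$. Then
\[ \sum_{k=1}^N|a_k-b_k|\ \le\ \Wone(\mu,\nu)\ \le\ \sum_{k=1}^N|a_k-b_k|+2\min(a_N,b_N). \]
\end{lemma}

\begin{proof}
The lower bound is the triangle inequality. For $k<N$, monotonicity gives $Q_\mu\ge Na_k$ and $Q_\nu\ge Nb_k$ on $I_{k+1}$. So the nonnegative function $\min(Q_\mu,Q_\nu)$ has integral at least $\min(a_k,b_k)$ over $I_{k+1}$. Since $|x-y|=x+y-2\min(x,y)$,
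\[ \Wone(\mu,\nu)\le\sum_{k=1}^N(a_k+b_k)-2\sum_{k=1}^{N-1}\min(a_k,b_k)=\sum_{k=1}^N|a_k-b_k|+2\min(a_N,b_N).\qedhere \]
\end{proof}

\subsection{The homeomorphism}

\begin{theorem}[Melot]\label{thm:main}
Give $\Lor$ either the topology of uniform convergence or that of pointwise convergence. In both cases, the mapping
\[ \Phi:(\M,\Wone)\longrightarrow\Lor\times\R_+^*,\qquad\mu\longmapsto(L_\mu,m_\mu), \]
is a homeomorphism.
\end{theorem}

\begin{proof}
By proposition~\ref{prop:onto}, $\Phi$ is onto. By lemma~\ref{lem:easy}, it is continuous for both topologies.

Fix $\mu\in\M$ and $\eps>0$. As $L_\mu$ is continuous at $1$, we can choose $N$ so that the group totals \eqref{eq:totals} of $\mu$ satisfy $a_N<\eps$. The set
\[ U:=\Bigl\{(\ell,m)\in\Lor\times\R_+^* : \sum_{k=1}^N\bigl|a_k-m\bigl(\ell(\tfrac kN)-\ell(\tfrac{k-1}N)\bigr)\bigr|<\eps\Bigr\} \]
contains $\Phi(\mu)$. It is open for both topologies, since the sum is a continuous function of $m$ and of finitely many values of $\ell$. By lemma~\ref{lem:groups},
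\[ \Phi(\nu)\in U\implies\Wone(\mu,\nu)<3\eps. \]
If $\Phi(\nu)=\Phi(\mu)$, this applies for every $\eps$, so $\nu=\mu$. Thus $\Phi$ is a bijection, and the same implication says that $\Phi^{-1}$ is continuous at $\Phi(\mu)$.
\end{proof}

\subsection{Consequences for $L$, $G$ and $H$}

Applied to sequences, the theorem reads as follows \cite[proposition~5.2]{Mel24}.

\begin{corollary}\label{cor:seq}
For $\mu,\mu_1,\mu_2,\ldots\in\M$, these three conditions are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Wone(\mu_n,\mu)\to0$;
\item $m_{\mu_n}\to m_\mu$, and $L_{\mu_n}(p)\to L_\mu(p)$ for every $p\in[0,1]$;
\item $m_{\mu_n}\to m_\mu$, and $\|L_{\mu_n}-L_\mu\|_\infty\to0$.
\end{enumerate}
\end{corollary}

We also recover \cite[proposition~5.5]{Mel24}, with explicit bounds.

\begin{corollary}\label{cor:gh}
For all $\mu,\nu\in\M$,
\[ |G(\mu)-G(\nu)|\le\frac{2\,\Wone(\mu,\nu)}{m_\mu},\qquad|H(\mu)-H(\nu)|\le\frac{\Wone(\mu,\nu)}{m_\mu}. \]
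In particular, the conditions of corollary~\ref{cor:seq} imply $G(\mu_n)\to G(\mu)$ and $H(\mu_n)\to H(\mu)$.
\end{corollary}

\begin{proof}
By proposition~\ref{prop:gh}, the left-hand sides are at most $2\|L_\mu-L_\nu\|_\infty$ and $\|L_\mu-L_\nu\|_\infty$ respectively. Apply lemma~\ref{lem:easy}.
\end{proof}

\paragraph{An explicit bound for the inverse.}
By \eqref{eq:totals}, each $|a_k-b_k|$ is at most $2\|m_\mu L_\mu-m_\nu L_\nu\|_\infty$. So lemma~\ref{lem:groups} gives, for all $\mu,\nu\in\M$ and $N\ge1$,
\[ \Wone(\mu,\nu)\le2N\,\|m_\mu L_\mu-m_\nu L_\nu\|_\infty+2m_\mu\bigl(1-L_\mu(1-\tfrac1N)\bigr). \]
The last term involves the upper tail of $\mu$ alone. This explains why no uniform integrability argument is needed.

\paragraph{The factor $2$ in lemma~\ref{lem:groups} is optimal for every $N$.}
For $0<\eta\le1/N$, let $\mu_\eta:=(1-\eta)\delta_0+\eta\,\delta_{1/\eta}$. All these measures have group totals $(0,\dots,0,1)$, while $\Wone(\mu_{1/N},\mu_\eta)=2-2N\eta$ tends to $2$ as $\eta\to0$.

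\appendix
\part*{Appendix}

\section{Motivation: earlier proofs, and what lemma~\ref{lem:groups} replaces}\label{app:history}

Nothing in this appendix is used in the proofs above.

\paragraph{Earlier results.}
Goldie \cite{Gol77} proved that empirical Lorenz curves converge uniformly, almost surely. Koshevoy and Mosler \cite{KM98} embedded the measures with finite first moment continuously into a space of convex sets, by a multivariate version of the function $m_\mu L_\mu$. The closest predecessor of \cite{Mel24} that we know is the work of Gushchin and Borzykh \cite[theorems~7, 9 and~10]{GB17}. They characterize uniform integrability and weak convergence, on the whole real line, through integrated quantile functions. These two properties together amount to $\Wone$ convergence, so their results contain the substance of corollary~\ref{cor:seq}. More recently, Zou, Guan, Yuan and Feng \cite[section~2]{ZGYF26} bounded distances between integrated quantile functions by $\Wone$, and showed that convergence in these distances implies weak convergence.

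\paragraph{Earlier proofs.}
The proof in \cite{Mel24} goes through Dini's lemma, a lemma on derivatives of convex functions, weak convergence and Scheff\'e's lemma. It can be trimmed. The shortest version we can assemble from known results has four steps.
\begin{enumerate}
\item If convex functions converge pointwise, their one-sided derivatives converge at every interior point where the limit is differentiable \cite[theorem~24.5]{Roc70}.
\item A convex function is differentiable outside a countable set. Hence $Q_{\mu_n}\to Q_\mu$ almost everywhere.
\item By dominated convergence, in the form of Scheff\'e's lemma \cite{Sch47}, $Q_{\mu_n}\to Q_\mu$ in $\mathrm L^1$.
\item Step~3 concerns sequences only, so the pointwise topology needs a further argument, such as the extension of Dini's lemma in \cite[proposition~5.8]{Mel24}.
\end{enumerate}
Lemma~\ref{lem:groups} replaces all four steps, and its proof is about as long as that of step~3 alone. It also gives the injectivity of $\Phi$ and an explicit bound. The one limit theorem for integrals left in the proof of theorem~\ref{thm:main} is that $\int_0^pf\to\int_0^1f$ as $p\uparrow1$ for $f\ge0$, which is already needed to see that $L_\mu\in\Lor$.

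\paragraph{Borrowed ideas.}
The identity $|x-y|=x+y-2\min(x,y)$ underlies both Scheff\'e's lemma and Dorfman's formula \cite{Dor79}. Comparing each interval with the next one is the textbook way to show that monotone functions are Riemann integrable. Cutting a quantile function into blocks of equal mass is standard in Wasserstein approximation; see for instance \cite{BJ20}. Quantitative bounds on the gradients of convex functions in terms of the functions themselves appear in \cite{CCM10} and \cite[proposition~4.1]{DM21}. They hold in any dimension but assume bounded gradients, which here would mean bounded incomes. We have not found lemma~\ref{lem:groups} in the literature, although an inequality this elementary may have been noticed before. Our contribution is the proof of theorem~\ref{thm:main} built on it.

\end{document}
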